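\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\arob}{a_{\mathrm{robust}}}
\newcommand{\aBR}{a_{\mathrm{BR}}}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Robust Decisions from Partially Calibrated Forecasts\\ via One Hahn--Banach Extension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
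\maketitle

\begin{abstract}
A decision maker who knows only that a forecaster passes finitely many calibration tests faces a zero-sum game against all outcome distributions consistent with those tests. Kiyani, Hassani, Pappas and Roth describe a saddle point of this game through finitely many multipliers. Their argument combines Sion's minimax theorem on function spaces with infinite dimensional Lagrangian duality. We give a proof that uses neither. The robust policy is written down directly, the worst-case belief comes from a Hahn--Banach extension of the zero functional, and two substitutions into a single inequality verify it. The original statement needs a correction, since its multipliers need not exist when forecasts lie on the boundary of the cube. Our proof gives that statement in every instance of the model in which it is true. In the remaining instances it gives the same conclusion with the cube replaced by a face at boundary forecasts.
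\end{abstract}

\section{Introduction}

Forecasts produced by machine learning are often used to choose actions, and they are rarely fully calibrated. More commonly, their errors are known to be uncorrelated with a few test functions. Kiyani, Hassani, Pappas and Roth \cite{KHPR} propose that a decision maker in this position should maximize expected utility against the worst reality that the tests allow. To solve this game one has to answer two questions.

\begin{center}
\textbf{On the Decision Maker's Side:} \textit{How much utility can be guaranteed from the tests alone?}
\end{center}
\begin{center}
\textbf{On the Adversary's Side:} \textit{Is there an admissible reality in which no policy earns more?}
\end{center}

\textbf{On the Decision Maker's Side:} A bet on the forecast error has expected payoff zero if its stakes are a combination of the tests. The decision maker may therefore add such a bet to the utility, and then take the safest action separately at each forecast. Every bet gives a guarantee in this way. Let $M$ be the best of these guarantees.

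\textbf{On the Adversary's Side:} The formula for the guarantee makes sense for arbitrary stakes. It is a concave function of the stakes, and it is at most $M$ on the subspace generated by the tests. The Hahn--Banach theorem supplies a linear correction that vanishes on this subspace and makes the bound $M$ hold everywhere. We show that this correction is the worst-case forecast error.

\subsection{Our Results}

\begin{enumerate}
\item In Section~\ref{sec:main} we reprove the main theorem of \cite{KHPR}, the characterization of the optimal robust policy (their Theorem~3.1). Their route needs compactness of a set of measurable maps, Sion's theorem, strong duality for an infinite dimensional program, and an exchange of infimum and expectation. We replace these by one application of the Hahn--Banach theorem in $L^1$ (Steps 1--3 in Appendix~\ref{app:proofs}). The proof also identifies \emph{which} best response to the worst-case belief is robust.

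\item We prove the existence of multipliers (Step 4), which \cite{KHPR} infer from feasibility alone. That inference is not valid in general, and Example~\ref{ex:mult} refutes the theorem as printed. Theorem~\ref{thm:main} is a corrected version with no condition on the distribution of forecasts. Proposition~\ref{prop:cube} shows that it recovers the printed version whenever the latter is true.

\item In Section~\ref{sec:inst} we observe that one of our two substitutions also gives, in a few lines, the optimality of the plug-in rule under decision calibration (their Theorems~4.1 and~4.2). This part only shortens their argument.
\end{enumerate}

\subsection{Related Work}

The model and the statements we reprove are due to \cite{KHPR}. Preciado \cite{Preciado} extends the framework to predictive control, with a duality statement that makes explicit the qualifications concerning attainment, randomization and recovery of a saddle policy. We therefore claim no priority for noticing that qualifications are needed. Our comparison of proofs is with the arXiv version of \cite{KHPR}; we have not examined the proofs in Section~6 of \cite{Preciado}.

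Guo, Li and Mu \cite{GLM} study robust aggregation with finitely many forecast profiles. They dualize the adversary's problem for a fixed policy and obtain one linear program in the policy and the multipliers. We optimize in the same order. Gr\"unwald and Dawid \cite{GD} analyze robust Bayes games under mean-value constraints by supporting hyperplanes.

Our tools are classical. Extending the zero functional from a subspace is the standard proof of duality in best approximation \cite{Singer}, and K\"onig \cite{Konig} derives minimax theorems from the Hahn--Banach theorem. The failure of multipliers at the boundary of a moment set is familiar from the Neyman--Pearson lemma \cite{DW} and from entropy minimization \cite{CM}. Our repair is an instance of the facial reduction of Borwein and Wolkowicz \cite{BW}. What we contribute is the short argument that these ideas give for the present problem.

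\section{The Robust Decision Problem under $\cH$-Calibration}

Let $C=[0,1]^d$. The outcome $Y$ and the forecast $V=f(X)$ take values in $C$, and the law of $V$ is fixed. All maps are Borel, and we abbreviate $g(V)$ to $g$ when $g$ is a function of the forecast. Let $L^1$ be the space of maps $z:C\to\R^d$ with $\|z\|=\E\sum_j|z_j|<\infty$, modulo almost sure equality.

\textbf{$\cH$-Calibration.} Let $\cH$ be a class of integrable tests $h:C\to\R$. The forecaster is $\cH$-calibrated if $\E[h\,(Y-V)]=0$ for all $h\in\cH$. The candidates for the map $v\mapsto\E[Y\mid V=v]$ then form the set
\[
\cQ=\big\{q:C\to C\ \big|\ \E[h\,(q-V)]=0\text{ for all }h\in\cH\big\},
\]
which contains the identity map $\id$. When $\cH=\mathrm{span}\{h_1,\dots,h_k\}$, put
\[
s_\lambda(v)=\sum_{i=1}^k h_i(v)\lambda_i,\qquad
\cS=\{s_\lambda:\lambda\in(\R^d)^k\}\subseteq L^1 .
\]
For a map $q:C\to C$ we then have
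\begin{equation}\label{eq:Q}
q\in\cQ\quad\Longleftrightarrow\quad \E[s\cdot(q-V)]=0\ \text{ for all }s\in\cS .
\end{equation}

\textbf{Robust Decision Making.} The utility of an action $a\in\cA$ is $u(a,p)=c(a)+r(a)\cdot p$, and $\val(p)=\max_{a\in\cA}u(a,p)$. A policy is a map $a:C\to\cA$, and its payoff against $q$ is $U(a,q)=\E[u(a,q)]$. A policy $\arob$ and a map $q^\star\in\cQ$ form a \emph{saddle point} if
\[
U(a,q^\star)\le U(\arob,q^\star)\le U(\arob,q)
\qquad\text{for all policies $a$ and all }q\in\cQ .
\]
In that case $\arob$ maximizes the worst-case payoff $\inf_{q\in\cQ}U(a,q)$.

\begin{remark}\label{rem:assume}
We take $\cA\subset\R^m$ nonempty, compact and convex, $c$ and $r$ continuous, and $u(\cdot,p)$ concave for each $p\in C$. This is the compact, concave setting in which \cite{KHPR} invoke Sion's theorem, with the implicit regularity spelled out. A finite action set is covered by taking $\cA$ to be its simplex of lotteries. Without lotteries there may be no saddle point (Example~\ref{ex:ties}).
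\end{remark}

\section{Optimal Decision Policies for Finitely Many Tests}\label{sec:main}

Throughout this section $\cH=\mathrm{span}\{h_1,\dots,h_k\}$. If a coordinate of the forecast equals $0$ or $1$, the tests may force that coordinate to be correct. To allow for this, recall that a \emph{face} of $C$ is obtained by fixing some coordinates, possibly none, at $0$ or $1$. An \emph{envelope} is a map $B$ from forecasts to faces such that each $q\in\cQ$ satisfies $q(V)\in B(V)$ almost surely.

The basic envelope is $B\equiv C$. Since $\id\in\cQ$, every envelope has $V\in B(V)$ almost surely, so $B(v)=C$ for almost every forecast $v$ in $(0,1)^d$. Define
\begin{equation}\label{eq:G}
G_B(\lambda)=\E\Big[\max_{a\in\cA}\ \min_{p\in B}\big\{u(a,p)+s_\lambda\cdot(p-V)\big\}\Big].
\end{equation}

\begin{theorem}[Saddle point and multipliers]\label{thm:main}
There is an envelope $B$ for which $G_B$ has a maximizer. For every such $B$ and every maximizer $\lambda^\star$, there is a saddle point $(\arob,q^\star)$ such that, for almost every forecast $v$,
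\begin{equation}\label{eq:char}
q^\star(v)\in\argmin_{p\in B(v)}\Big\{\val(p)+p\cdot\sum_{i=1}^kh_i(v)\lambda_i^\star\Big\},
\qquad
\arob(v)\in\argmax_{a\in\cA}u\big(a,q^\star(v)\big).
\end{equation}
For $\arob$ one may take any policy with
\begin{equation}\label{eq:policy}
\arob(v)\in\argmax_{a\in\cA}\ \min_{p\in B(v)}\big\{u(a,p)+p\cdot s_{\lambda^\star}(v)\big\}.
\end{equation}
\end{theorem}

Theorem~3.1 of \cite{KHPR} asserts that some saddle point and multipliers satisfy \eqref{eq:char} with $B\equiv C$. The next result says exactly when this is so.

\begin{proposition}[When the whole cube can be used]\label{prop:cube}
A saddle point and multipliers satisfying \eqref{eq:char} with $B\equiv C$ exist if and only if $G_C$ has a maximizer. It has one whenever $(h_1(V),\dots,h_k(V))$ takes only finitely many values on the event $V\notin(0,1)^d$, apart from a null set.
\end{proposition}

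The sufficient condition holds for interior forecasts, for finitely supported forecasts, for all indicator tests, and always when $d=1$. Some condition is needed.

\begin{example}[Multipliers can fail on the whole cube]\label{ex:mult}
Let $d=2$ and $Y=V=(T,0)$, with $T$ uniform on $(0,1)$. Take the single test $h(v)=v_1$ and a single action with utility $-p_2$. Every $q\in\cQ$ has $\E[Tq_2]=0$, so $q_2=0$ almost surely. For any multiplier $(\alpha,\beta)\in\R^2$, the coefficient of $p_2$ in \eqref{eq:char} is $\beta T-1$. This is negative with positive probability, and on that event every minimizer over $C$ has $p_2=1$. Hence no $q^\star\in\cQ$ satisfies \eqref{eq:char} with $B\equiv C$. Theorem~\ref{thm:main} applies with $B\equiv[0,1]\times\{0\}$.
\end{example}

\textbf{Interpretation.} In \eqref{eq:G}, the term $s_\lambda\cdot(p-V)$ is the bet from the introduction. The maximum over actions stands outside the minimum, so $G_B(\lambda)$ is guaranteed by an explicit policy. The proof then finds a map $q^\star$ such that, once $p-V$ is replaced by $p-q^\star$, no stakes in all of $L^1$ give more than $M=\max G_B$. Large stakes pointing toward the cube show that $q^\star$ takes values in the cube. The stakes $-r(a)$, which fully insure a policy $a$, show that $a$ earns at most $M$ against $q^\star$.

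\section{Instantiations: Decision Calibration and Other Tests}\label{sec:inst}

\subsection{Decision Calibration and the Plug-in Rule}

Let the action set be finite, with or without lotteries. Fix a deterministic plug-in rule $\aBR(v)\in\argmax_a u(a,v)$, and let $R_a=\{v:\aBR(v)=a\}$. Decision calibration \cite{Zhao,NRRX} is calibration with respect to the indicators $\mathbf 1_{R_a}$. We break ties in the definition of $R_a$, as \cite{KHPR} do in the proof of their Theorem~4.2. Example~\ref{ex:overlap} shows why this matters.

\begin{theorem}[{\cite[Theorems 4.1 and 4.2]{KHPR}}]\label{thm:dec}
Let $\cH$ be any test class containing all the indicators $\mathbf 1_{R_a}$. Then $(\aBR,\id)$ is a saddle point, and every policy with optimal worst-case payoff best responds to almost every forecast.
\end{theorem}

The reason is that the stakes $-r(\aBR)=-\sum_a\mathbf 1_{R_a}r(a)$ are a combination of the tests, so the plug-in rule can be fully insured at no cost. This is the invariance argument of \cite{KHPR} without the conditioning on regions. See also \cite[Theorem~5.11]{Preciado}.

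\subsection{Tests Arising from Training Pipelines}

Proposition~\ref{prop:cube} covers bin-wise calibration in every dimension, and the self-orthogonality test $h(v)=v$ of scalar least squares. With $B\equiv C$ the inner minimum in \eqref{eq:policy} is explicit, and the policy becomes
\[
\arob(v)\in\argmax_{a\in\cA}\Big\{c(a)+\sum_{j=1}^d\min\big\{0,\ r_j(a)+s_{\lambda^\star}(v)_j\big\}\Big\}.
\]
Thus the robust action can be found from $\lambda^\star$ without computing $q^\star$.

\section{Conclusion and Limitations}

One Hahn--Banach extension produces the worst-case belief, and comparing expectations then gives its pointwise description. The printed form of the theorem of \cite{KHPR} cannot be proved in general, by Example~\ref{ex:mult}. We obtain it whenever it holds, and otherwise change it only at boundary forecasts. Like \cite{KHPR}, we rely on utilities that are affine in the outcome. The extension is not constructive, although the policy \eqref{eq:policy} is explicit once $B$ and $\lambda^\star$ are known.

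{\small
\begin{thebibliography}{99}
\bibitem{AB} C.~D. Aliprantis and K.~C. Border. \emph{Infinite Dimensional Analysis}, 3rd ed. Springer, 2006.
\bibitem{BW} J.~M. Borwein and H.~Wolkowicz. Regularizing the abstract convex program. \emph{J. Math. Anal. Appl.} 83:495--530, 1981.
\bibitem{CM} I.~Csisz\'ar and F.~Mat\'u\v{s}. Generalized minimizers of convex integral functionals, Bregman distance, Pythagorean identities. arXiv:1202.0666, 2012.
\bibitem{DW} G.~B. Dantzig and A.~Wald. On the fundamental lemma of Neyman and Pearson. \emph{Ann. Math. Statist.} 22:87--93, 1951.
\bibitem{GD} P.~D. Gr\"unwald and A.~P. Dawid. Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. \emph{Ann. Statist.} 32:1367--1433, 2004.
\bibitem{GLM} X.~Guo, Y.~Li and Y.~Mu. Robust aggregation of calibrated forecasts. arXiv:2606.31020, 2026.
\bibitem{KHPR} S.~Kiyani, H.~Hassani, G.~Pappas and A.~Roth. Robust decision making with partially calibrated forecasts. arXiv:2510.23471, 2025. Also in ICLR 2026; we follow the arXiv numbering.
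\bibitem{Konig} H.~K\"onig. \"Uber das von Neumannsche Minimax-Theorem. \emph{Arch. Math.} 19:482--487, 1968.
\bibitem{NRRX} G.~Noarov, R.~Ramalingam, A.~Roth and S.~Xie. High-dimensional prediction for sequential decision making. arXiv:2310.17651, 2023.
\bibitem{Preciado} V.~M. Preciado. Decision-relevant forecast calibration for predictive control. arXiv:2611.21203, 2026.
\bibitem{RS} M.~Reed and B.~Simon. \emph{Methods of Modern Mathematical Physics I: Functional Analysis}. Academic Press, 1980.
\bibitem{Rudin} W.~Rudin. \emph{Real and Complex Analysis}, 3rd ed. McGraw-Hill, 1987.
\bibitem{Singer} I.~Singer. \emph{Best Approximation in Normed Linear Spaces by Elements of Linear Subspaces}. Springer, 1970.
\bibitem{Zhao} S.~Zhao, M.~P. Kim, R.~Sahoo, T.~Ma and S.~Ermon. Calibrating predictions to decisions: a novel approach to multi-class calibration. NeurIPS, 2021.
\end{thebibliography}
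}

\appendix
\part*{Appendix}
\section{Proofs of the Results in the Main Body}\label{app:proofs}

We use three textbook facts.
\begin{itemize}
\item \emph{Hahn--Banach} \cite[Theorem III.5]{RS}. If $P$ is a real-valued convex function on a real vector space, a linear functional that is at most $P$ on a subspace extends to a linear functional that is at most $P$ everywhere.
\item \emph{The dual of $L^1$} \cite[Theorem 6.16]{Rudin}. Every bounded linear functional on $L^1$ has the form $z\mapsto\E[z\cdot w]$ for a bounded map $w:C\to\R^d$.
\item \emph{Measurable maximizers} \cite[Theorem 18.19]{AB}. If $g(v,a)$ is Borel in $v$ and continuous in $a$ on the compact set $\cA$, then $\max_a g(v,a)$ is Borel and is attained by a Borel map $v\mapsto a(v)$.
\end{itemize}

\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
\begin{proof}
For an envelope $B$ and $z\in L^1$, put
\[
\Psi_B(z)=\E\Big[\max_{a\in\cA}\ \min_{p\in B}\big\{u(a,p)+z\cdot(p-V)\big\}\Big],
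\]
so that $G_B(\lambda)=\Psi_B(s_\lambda)$. Since $u$ is bounded and $|p_j-V_j|\le1$, the function $\Psi_B$ is finite and $1$-Lipschitz. It is also concave: the minimum over $p$ is jointly concave in $(a,z)$, and maximizing over the convex set $\cA$ leaves a concave function of $z$.

In Steps 1--3, suppose that $s^\star=s_{\lambda^\star}$ maximizes $\Psi_B$ on $\cS$, with value $M$.

\medskip\noindent\emph{Step 1: the policy guarantees $M$.}
Choose $\arob$ as in \eqref{eq:policy}. Each $q\in\cQ$ lies in $B$ almost surely, so \eqref{eq:Q} gives
\begin{equation}\label{eq:lower}
U(\arob,q)=\E\big[u(\arob,q)+s^\star\cdot(q-V)\big]\ \ge\ \Psi_B(s^\star)=M .
\end{equation}

\noindent\emph{Step 2: one belief holds every policy to $M$.}
The convex function $M-\Psi_B$ is nonnegative on $\cS$. By Hahn--Banach, the zero functional on $\cS$ extends to a linear functional $\ell\le M-\Psi_B$ on $L^1$. As $\Psi_B$ is Lipschitz, $\ell$ is bounded above on the unit ball and hence bounded. We may therefore write $\ell(z)=\E[z\cdot(V-q^\star)]$ for a bounded map $q^\star:C\to\R^d$. The inequality $\Psi_B+\ell\le M$ now reads
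\begin{equation}\label{eq:key}
\E\Big[\max_{a\in\cA}\ \min_{p\in B}\big\{u(a,p)+z\cdot(p-q^\star)\big\}\Big]\le M
\qquad\text{for all }z\in L^1 .
\end{equation}
We make two substitutions.

First, let $\bar q$ be $q^\star$ with each coordinate clipped to $[0,1]$, and take $z=t(\bar q-q^\star)$ with $t>0$. Then $z\cdot(p-q^\star)\ge t|\bar q-q^\star|_2^2$ for all $p\in C$. Letting $t\to\infty$ in \eqref{eq:key} forces $q^\star=\bar q$ almost surely. So we may take $q^\star$ to have values in $C$, and $q^\star\in\cQ$ by \eqref{eq:Q} because $\ell$ vanishes on $\cS$.

Second, let $b$ be a policy that best responds to $q^\star$, and take $z=-r(b)$. At the action $a=b(V)$, the expression in braces equals $u(b,q^\star)=\val(q^\star)$ for every $p$. Hence
\begin{equation}\label{eq:upper}
\E[\val(q^\star)]\le M .
\end{equation}

\noindent\emph{Step 3: the two bounds meet.}
By \eqref{eq:lower} and \eqref{eq:upper}, all policies $a$ and all $q\in\cQ$ satisfy
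\[
U(a,q^\star)\le\E[\val(q^\star)]\le M\le U(\arob,q).
\]
At $(a,q)=(\arob,q^\star)$ these are equalities. So this pair is a saddle point, and $u(\arob,q^\star)=\val(q^\star)$ almost surely. This is the second inclusion in \eqref{eq:char}. For the first, note that almost surely
\[
\min_{p\in B}\big\{u(\arob,p)+s^\star\cdot(p-V)\big\}
\le\min_{p\in B}\big\{\val(p)+s^\star\cdot(p-V)\big\}
\le\val(q^\star)+s^\star\cdot(q^\star-V).
\]
Both ends have expectation $M$, so $q^\star$ attains the middle minimum almost surely.

\medskip\noindent\emph{Step 4: a maximizer exists for some envelope.}
Start with $B\equiv C$. For $s\in\cS$ let
\[
D(s)=\E\Big[\max_{p\in B}s\cdot(V-p)\Big]\ge0 ,
\]
and let $N_B$ be the subspace of those $s\in\cS$ for which, almost surely, $s\cdot(p-V)=0$ for all $p\in B$.

Suppose that $D>0$ on $\cS\setminus N_B$. The function $D$ is continuous and positively homogeneous, and $\cS$ is finite dimensional. So on a linear complement of $N_B$ in $\cS$ we have $D(s)\ge\kappa\|s\|$ for some $\kappa>0$. Since $\Psi_B(s)\le\max_{\cA\times C}u-D(s)$, the function $\Psi_B$ attains its maximum on this complement. Adding an element of $N_B$ does not change $\Psi_B$, so this is its maximum on $\cS$.

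Otherwise $D(s)=0$ for some $s\in\cS\setminus N_B$. Then almost surely $s\cdot(p-V)\ge0$ on $B$, and the face $B'=\argmin_{p\in B}s\cdot p$ equals $\{p\in B:s\cdot(p-V)=0\}$. For $q\in\cQ$, the variable $s\cdot(q-V)$ is nonnegative with mean zero, so $q\in B'$ almost surely. Thus $B'$ is an envelope, and $N_{B'}$ contains both $N_B$ and $s$. Replace $B$ by $B'$. Each replacement raises $\dim N_B$, so the first case occurs after at most $kd$ replacements.
\end{proof}

\noindent\textbf{Proof of Proposition~\ref{prop:cube}.}
\begin{proof}
If $G_C$ has a maximizer, apply Theorem~\ref{thm:main}.

For the converse, fix $z\in\R^d$ and apply \eqref{eq:upper} to the problem with $\cH=\{0\}$, $B\equiv C$ and utility $u(a,p)+z\cdot p$. This gives the nontrivial inequality in
\[
\min_{p\in C}\{\val(p)+z\cdot p\}=\max_{a\in\cA}\min_{p\in C}\{u(a,p)+z\cdot p\}.
\]
Hence $G_C(\lambda)=\E\big[\min_{p\in C}\{\val(p)+s_\lambda\cdot(p-V)\}\big]$, which is the dual objective of \cite{KHPR}. Now let $q^\star\in\cQ$ and $\lambda^\star$ satisfy \eqref{eq:char} with $B\equiv C$. Taking $p=q^\star$ shows that $G_C(\lambda)\le\E[\val(q^\star)]$ for all $\lambda$, with equality at $\lambda^\star$. So $\lambda^\star$ is a maximizer.

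Finally, assume the finiteness condition. It suffices to show that each replacement in Step~4 can be undone. Let $B$, $s$ and $B'$ be as there, and let $s'$ maximize $\Psi_{B'}$ on $\cS$. At almost every interior forecast $s=0$, because $s\cdot(p-V)\ge0$ on all of $C$. At the other forecasts $(s,s')$ takes finitely many values. We can therefore fix $t>0$ such that, almost surely, $r_j(a)+s'_j+ts_j$ has the sign of $s_j$ for all $a\in\cA$ and all $j$ with $s_j\ne0$.

A linear function is minimized over a face one coordinate at a time. So every minimizer of $u(a,p)+(s'+ts)\cdot(p-V)$ over $B$ lies in $B'$, where $s\cdot(p-V)=0$. This gives $\Psi_B(s'+ts)=\Psi_{B'}(s')$. Since $\Psi_B\le\Psi_{B'}$, the point $s'+ts$ maximizes $\Psi_B$ on $\cS$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:dec}.}
\begin{proof}
For every $q\in\cQ$ and every policy $b$,
\[
U(\aBR,q)=\E[\val(V)]+\sum_a r(a)\cdot\E[\mathbf 1_{R_a}(q-V)]=\E[\val(V)]\ \ge\ U(b,\id).
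\]
The inequality is strict unless $u(b,V)=\val(V)$ almost surely. Both claims follow, since $\id\in\cQ$.
\end{proof}

\section{The Role of Lotteries and Ties}

\begin{example}[Not every best response is robust]\label{ex:ties}
Let $d=1$, $\cH=\{0\}$, $\cA=[-1,1]$ and $u(a,p)=a(2p-1)$. Then $\val(p)=|2p-1|$ and $q^\star\equiv\frac12$, so every action best responds to $q^\star$. A policy $a$ has worst-case payoff $-\E|a|$, so only $a=0$ is robust. This is the action that \eqref{eq:policy} selects. If only the actions $\pm1$ are allowed, without lotteries, the max-min value is $-1$ and the min-max value is $0$. There is then no saddle point.
\end{example}

\begin{example}[Overlapping decision regions do not suffice]\label{ex:overlap}
Let $u(0,p)=p$ and $u(1,p)=2p-\frac12$, and let $V$ be uniform on $\{0.4,0.5,0.6\}$. Take as tests the indicators of the closed best-response regions $[0,\frac12]$ and $[\frac12,1]$. On the three forecasts, the members of $\cQ$ take the values $(0.4-\tau,\,0.5+\tau,\,0.6-\tau)$ with $|\tau|\le0.4$. At $\tau=0.4$, every plug-in rule earns at most $0.4$. The policy with actions $(0,1,0)$ earns $0.5$ for every $\tau$.
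\end{example}

\end{document}
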